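# The Exponent 1/5 in Random Γ-Robust Knapsack Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A follower who hedges against Γ profit deviations acts like $n+1$ deterministic followers, and the leader must contain all of them with one decision. We study what this costs on random knapsack interdiction instances. The items are independent, and their profits, deviations, and weights are nearly uniform on a polynomially fine grid in a box. The follower's capacity and the optimal value are assumed to be linear in $n$. For every $\varepsilon>0$ and all Γ, we find an optimal decision with high probability in time $\exp(n^{1/5+\varepsilon})$. Polynomial time suffices if $\Gamma/n$ is below a small constant and the leader's budget is also linear. The exponent $1/5$ reflects the structure of the problem. For one distribution in this class and suitable budgets, with high probability every exact multi-follower formulation keeps $\Omega((n/\log n)^{1/5})$ of the followers, even if they are selected after seeing the instance.

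## 1. Introduction

Interdiction problems are bilevel problems in which a leader removes resources and a follower makes the best use of what is left. We consider the knapsack interdiction problem of DeNegre (2011) with the Γ-robust follower of Beck, Ljubić, and Schmidt (2023). Item $i\in[n]$ has a profit $p_i$, a maximum deviation $\Delta_i$, a weight $w_i$ for the follower, and a weight $v_i$ for the leader. Given $B,C\ge0$ and $\Gamma\in\{0,\dots,n\}$, the problem is

$$\mathrm{OPT}=\min\{\Phi(x): v^\top x\le B,\ x\in\{0,1\}^n\},\tag{1}$$

$$\Phi(x)=\max\Big\{p^\top y-\max_{|S|\le\Gamma}\sum_{i\in S}\Delta_iy_i:\ w^\top y\le C,\ y\le 1-x,\ y\in\{0,1\}^n\Big\}.$$

Put $q_i=p_i-\Delta_i$ and $d_i(\theta)=q_i+\min\{\Delta_i,\theta\}$. The argument of Bertsimas and Sim (2003) gives the *multi-follower formulation*

$$\Phi(x)=\max_{\theta\ge0}\Phi^\theta(x),\qquad \Phi^\theta(x)=-\Gamma\theta+\max\{d(\theta)^\top y: w^\top y\le C,\ y\le1-x,\ y\in\{0,1\}^n\}.\tag{2}$$

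The outer maximum is attained in $\Theta=\{0,\Delta_1,\dots,\Delta_n\}$. We call the problem defining $\Phi^\theta$ *follower $\theta$*. Álvarez-Miranda et al. (2013) and Lee and Kwon (2014) shorten the list of followers to about $(n-\Gamma)/2$.

Deterministic knapsack interdiction is $\Sigma_2^p$-complete, and it remains NP-hard for polynomially bounded data (Caprara et al. 2013). Exact methods are due to Caprara et al. (2016), Fischetti et al. (2019), Della Croce and Scatamacchia (2020), and Weninger and Fukasawa (2023). Beck et al. (2023) solve Problem (1) by branch-and-cut and measure the computational cost of robustness on random instances. Their later heuristic (Beck et al. 2026) treats one follower at a time, and it closes the gap on 554 of 560 test instances (Beck 2026). This raises two questions. How hard is Problem (1) on typical data, and how many followers must the leader take into account?

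For single-level problems, such questions have a developed theory. Random knapsack problems are solvable in expected polynomial time (Beier and Vöcking 2004). Random binary programs with a fixed number of constraints have small integrality gaps and small search trees (Dyer and Frieze 1989; Dey et al. 2021; Borst et al. 2020). These results do not apply to (2), which has linearly many followers, each with its own capacity price. We know of no earlier average-case analysis of interdiction with a Γ-robust follower.

We fix constants $\delta,\alpha\in(0,1]$ and $\varphi\ge1$, and use the following model.

**Assumption 1.** *Let $M$ be an integer with $n^3\le M\le n^{O(1)}$, and let $Z$ be the set of points of $[0,1]\times[0,\delta]\times[0,1]^2$ whose coordinates are multiples of $1/M$. The items $z_i=(p_i,\Delta_i,w_i,v_i)\in Z$ are independent. Each takes every value in $Z$ with probability between $1/(\varphi|Z|)$ and $\varphi/|Z|$.*

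**Assumption 2.** *We have $C\ge\alpha n$ and $\mathrm{OPT}\ge\alpha n$.*

The numbers $B$, $C$, and Γ may depend on the items in any way. As in Beck et al. (2023), a worst-case profit $q_i$ may be negative. "With high probability" means with probability $1-O(1/n)$ over the items.

Our main result places no restriction on Γ.

**Theorem 1.** *For every $\varepsilon>0$, there is an algorithm with runtime $O(\exp(n^{1/5+\varepsilon}))$ with the following property. Under Assumption 1, with high probability it returns an optimal solution of Problem (1) for all $B,C,\Gamma$ that satisfy Assumption 2.*

**Theorem 2.** *There is a constant $\gamma_0>0$ such that Theorem 1 holds with polynomial runtime if, in addition, $B\ge\alpha n$ and $\Gamma\le\gamma_0n$.*

In the setting of Theorem 2, the prices of a single follower almost determine the leader's decision. For larger Γ, she may have to balance polynomially many followers.

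**Theorem 3.** *There are constants $\varphi,\alpha,\beta,\gamma,c>0$ and an item distribution satisfying Assumption 1 with $\delta=1$ such that the following holds with high probability for $B=\beta n$, $C=n$, and $\Gamma=\lfloor\gamma n\rfloor$. Assumption 2 is satisfied, and every set $T\subseteq[0,1]$ with $1\le|T|\le c(n/\ln n)^{1/5}$ has*

$$\min\Big\{\max_{\theta\in T}\Phi^\theta(x): v^\top x\le B,\ x\in\{0,1\}^n\Big\}\le\mathrm{OPT}-\frac{cn}{|T|^4}.$$

In particular, the single-follower lower bound of Beck et al. (2026) can miss the optimum by a constant fraction on random data.

The common exponent has the following informal explanation. Keeping only followers spaced $\ell$ apart causes an error of order $n\ell^4$. An interval of length $\ell$ contains about $n\ell$ of the deviations, which make the followers' values fluctuate by $\ell\sqrt{n\ell}$. The two quantities agree at $\ell=n^{-1/5}$. Above this scale the leader can profit from leveling the followers, and below it the fluctuations break their ties. A similar balance is familiar from convex regression (Groeneboom et al. 2001).

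The results are asymptotic. The algorithms always return a feasible decision, but they do not certify its optimality. Theorem 3 bounds the number of followers, not the runtime of arbitrary algorithms. Assumption 1 does not cover the coarse integer data and exactly proportional deviations used in the experiments of Beck et al. (2023).

Section 2 derives the structure of an optimal decision, and Section 3 approximates it by vectors with short descriptions. Sections 4, 5, and 6 prove the three theorems. Section 7 lists open questions, and Appendix A contains two auxiliary proofs.

## 2. Structure of an Optimal Leader's Decision

We write $L=\ln n$ and $t^+=\max\{t,0\}$, and assume that $n$ is large and, w.l.o.g., that $C\le n$. Hidden constants may depend on $\alpha,\delta,\varphi,\varepsilon$ and on the exponent in the bound for $M$. We identify an item with its data point. Let

$$g_i(\theta,\lambda)=d_i(\theta)-\lambda w_i,\qquad G(x;\theta,\lambda)=\lambda C-\Gamma\theta+\sum_i(1-x_i)\,g_i(\theta,\lambda)^+,$$

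and write $g(z;\theta,\lambda)$ for a general $z\in Z$. Each $g_i^+$ is 1-Lipschitz in $(\theta,\lambda)$ for the 1-norm. Dualizing the follower's continuous relaxation, as in Caprara et al. (2016), gives

$$\Phi^\theta(x)\le\min_{\lambda\ge0}G(x;\theta,\lambda)\le\Phi^\theta(x)+1.\tag{3}$$

We use the constants

$$\Lambda=\frac2\alpha,\qquad \mu_0=\frac{\alpha^2}{20\varphi},\qquad a=\min\Big\{\delta,\frac{\mu_0}{12}\Big\},\qquad \kappa=\frac a{16\Lambda},$$

and the set

$$Z_0=\{z\in Z: p\le a,\ \kappa\le w\le2\kappa,\ v\ge3/4\}.$$

On $Z_0$, we have $\lambda w\le a/8$ for all $\lambda\le\Lambda$.

### 2.1. Two Properties of Random Instances

Let $U$ be the uniform distribution on $Z$, and let $\#W$ be the number of items in $W$. For a convex subset $W$ of the box, $U(W)=\operatorname{vol}(W)/\delta+O(1/M)$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $\mathcal W$ be a fixed family of subsets of $Z$. With high probability, every $W\in\mathcal W$ satisfies*

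$$\frac{nU(W)}{2\varphi}-\ln(n|\mathcal W|)\le\#W\le2\varphi nU(W)+\ln(n|\mathcal W|).$$

Boolean combinations of at most 20 linear inequalities define only $n^{O(1)}$ subsets of $Z$. For these sets, the additive term is $O(L)$. We refer to this case as the *counting bounds*.

**Lemma 2.** *There is a constant $C_0$ such that, for $\rho=C_0L/n$, the following holds with high probability for all $\theta\in[0,\delta]$, $\lambda,\nu\in[0,\Lambda]$, and $t\in[-1,1]$.*

*(a) If $\lambda\ge2\rho/\kappa$, there are sets $S^\pm$ of items in $Z_0$ with $0<\pm g_i(\theta,\lambda)\le\rho$ on $S^\pm$ and $|w(S^-)-w(S^+)-t|\le1/n$.*

*(b) If $\nu\ge2\rho/\kappa$, there are sets $S^\pm$ of items with $v_i\ge\kappa$ and $0<\pm(g_i(\theta,\lambda)-\nu v_i)\le\rho$ on $S^\pm$ and $|v(S^-)-v(S^+)-t|\le1/n$.*

Through Section 5, we work on the event that the counting bounds and Lemma 2 hold, and we impose Assumption 2.

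### 2.2. Prices for the Followers and the Leader

Let $x^*$ be an optimal solution of Problem (1) for which $p^\top x^*$ is largest. Items with $x_i^*=0$ are *available*. We use the dominance rule of Fischetti et al. (2019) and Beck et al. (2023, Theorem 3) in the form

$$p_s>p_t,\quad q_s\ge q_t,\quad w_s\le w_t,\quad v_s\le v_t\quad\Longrightarrow\quad x_t^*\le x_s^*.\tag{4}$$

Indeed, these conditions give $d_s(\theta)\ge d_t(\theta)$ for all $\theta$. Interdicting $s$ instead of $t$ therefore preserves feasibility, does not increase Φ, and increases $p^\top x^*$.

Let $h(\theta)=\min_{\lambda\ge0}G(x^*;\theta,\lambda)$, and let $\lambda(\theta)$ be the smallest minimizer. It is the smallest $\lambda\ge0$ at which the available items with $g_i>0$ weigh at most $C$. Hence $\lambda(\theta)$ is non-decreasing. If it is positive, the available items with $g_i\ge0$ weigh at least $C$. Comparison with $\lambda=0$ gives $\lambda(\theta)\le n/C\le1/\alpha$.

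We first show that $x^*$ nearly follows a threshold rule.

**Lemma 3.** *There are a number $\mu\ge\mu_0$ and a probability measure $\pi$ on the points $(\theta,\lambda(\theta))$, $\theta\in\Theta$, such that $S(z)=\int g(z;\cdot)^+\,d\pi$ satisfies*

$$R:=\sum_{i:\,x_i^*=0}(S(z_i)-\mu v_i)^++\sum_{i:\,x_i^*=1}(\mu v_i-S(z_i))^+=O(L).$$

*Proof.* Consider the linear problem

$$\eta_0=\min\{\eta: G(x;\theta,\lambda(\theta))\le\eta\ \ (\theta\in\Theta),\ \ v^\top x\le B,\ \ x\in[0,1]^n\}.$$

We round an optimal solution by the iterative method of Beck and Fiala (1981). Suppose that $N\ge6$ entries are fractional. The points $(\theta,\lambda(\theta))$ lie on a monotone curve of bounded length. We can thus select at most $N/2-1$ of them such that every other one is within $O(1/N)$ of a selected one.

Fix the integer entries, the value $v^\top x$, and the values of $G$ at the selected points. Move to a vertex of the resulting polytope. At most $N/2$ entries remain fractional. The change of $G$ is $N$-Lipschitz and vanishes at the selected points, so it is $O(1)$ at all the points.

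After $O(L)$ such steps, we round down the remaining entries. By (3), this proves $\mathrm{OPT}\le\eta_0+O(L)$.

Let $(\pi,\mu)$ be an optimal dual solution. Duality gives $\int h\,d\pi=\eta_0+R+\mu(B-v^\top x^*)$. Since $h\le\mathrm{OPT}+1$, we obtain

$$R+\int(\mathrm{OPT}+1-h)\,d\pi=O(L),$$

and both terms are non-negative.

It remains to bound $\mu$. The values $S(z_i)$ of the available items sum to at most $\mu n+R$. Some point in the support of $\pi$ therefore satisfies

$$\sum_i(1-x_i^*)g_i^++\big(\mathrm{OPT}+1-h(\theta)\big)\le\mu n+O(L).$$

If $\lambda(\theta)=0$, the left side is at least $\mathrm{OPT}\ge\alpha n$. Otherwise, at least $\alpha n$ available items have $g_i\ge0$. By the counting bounds, at most $\alpha n/2$ of them have $g_i\le\alpha/(8\varphi)$. The left side is then at least $\alpha^2n/(16\varphi)$. In both cases, $\mu\ge\mu_0$. ∎

**Lemma 4.**

*(a) All items in $Z_0$ are available.*

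*(b) There is $\zeta=O(L^2/n)$ with $h(\theta)\le\Phi^\theta(x^*)+\zeta$ for all $\theta\in[0,\delta]$.*

*(c) For $0\le\theta\le\theta'\le\delta$, we have $\lambda(\theta')-\lambda(\theta)=O(\theta'-\theta+L/n)$.*

*Proof.* (a) Suppose that an item in $Z_0$ is interdicted. By (4), so are the $\Omega(n)$ items with $2a<p\le3a$, $\Delta\le a$, $w\le\kappa$, and $1/2\le v\le3/4$. Each has $\mu v-S\ge\mu_0/2-3a\ge\mu_0/4$. This contradicts Lemma 3.

(b) We use the rounding idea of Dyer and Frieze (1989). Let $\lambda=\lambda(\theta)$, and take an optimal vertex of the continuous relaxation of follower $\theta$. It has at most one fractional entry, and $g_i=0$ there. Rounding this entry down frees a weight $t\le1$ and loses $\lambda t$. This suffices if $\lambda<2\rho/\kappa$.

Otherwise, apply Lemma 2(a) with target $t-1/n$, remove $S^+$, and add $S^-$. The added items are available by (a). The new weight is at most that of the vertex and within $2/n$ of it. By the counting bounds, $|S^\pm|=O(L)$. The total loss is at most $O(L\rho)+2\lambda/n$.

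(c) Let $\lambda=\lambda(\theta)<\lambda'=\lambda(\theta')$, and write $g_i$ and $g_i'$ for the values at the two points. Among the available items, those with $g_i>0$ weigh at most $C$, and those with $g_i'\ge0$ weigh at least $C$. Hence those with $g_i>0>g_i'$ weigh no more than those with $g_i\le0\le g_i'$.

The second group has $|g_i|\le\theta'-\theta$, so it weighs $O(n(\theta'-\theta)+L)$. Put $t=\kappa(\lambda'-\lambda)-(\theta'-\theta)\le a/16$. If $t>0$, the first group contains all items of $Z_0$ with $0<g_i<t$. Counting those with $\Delta_i\le a/4$ shows that it weighs $\Omega(nt)-O(L)$. Thus $t=O(\theta'-\theta+L/n)$. ∎

## 3. Short Descriptions of an Optimal Decision

We now approximate $x^*$ by vectors that can be specified with about $n^{1/5}$ numbers. Assume $\varepsilon\le1$, and put

$$\omega=\lceil n^{\varepsilon/24}\rceil,\qquad N_0=\lceil n^{1/5}\rceil,\qquad K=N_0\omega^3,\qquad H=N_0\omega^{11}.$$

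At *level* $k$, partition $[0,\delta]$ into intervals of length $\ell_k=\delta/(N_0\omega^k)$. Each interval has $\omega$ *children* at the next level. The last level $\bar k=O(1)$ is the first one with $n\ell_{\bar k}\le\omega^{12}$, so $n\ell_{\bar k}>\omega^{11}$. For $k<\bar k$, we use the tolerance

$$\tau_k=\omega^{-4}\ell_k\sqrt{n\ell_k}.$$

Both $\tau_k$ and $\ell_{\bar k}$ exceed $\omega^{11}/n$ and hence $\zeta$.

A *window* of level $k$ is a closed rectangle $Q=\bar I\times[j\ell_k,(j+C_1)\ell_k]$. Here $I$ is a level-$k$ interval, and $j\ge0$ is an integer with $j\ell_k\le1/\alpha$. By Lemma 4(c), we can fix the constant $C_1$ so that every $I$ has a window $Q_I$ containing $(\theta,\lambda(\theta))$ for all $\theta\in I$. All windows lie in $[0,\delta]\times[0,\Lambda]$.

Let $A(Q)$ be the set of $z\in Z$ for which one of the functions

$$\Delta-\theta,\qquad p-\lambda w,\qquad q+\theta-\lambda w\tag{5}$$

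has absolute value at most $\ell_k$ somewhere on $Q$. This set is covered by three slabs of width $O(\ell_k)$, so $\#A(Q)=O(n\ell_k)$. For $i\notin A(Q)$, the function $g_i$ is affine on $Q$ and satisfies $|g_i|>\ell_k$ there.

**Definition 1.** *A code consists of $O(K)$ triples $(c_j,\theta_j,\lambda_j)$ of multiples of $n^{-2}$ from a fixed bounded range, and a list of at most $H$ indices with integer values in $[-n,n]$. Let $V(z)=\sum_jc_j\,g(z;\theta_j,\lambda_j)^+$. The coded vector is zero on the items in $Z_0$. At any other listed index it has the listed value. At each remaining index it is $1$ if $v_i<V(z_i)$, and $0$ otherwise.*

There are $n^{O(H)}$ codes, and the set of codes does not depend on the instance.

**Lemma 5.** *With high probability, there are a binary coded vector $\bar x$ with at most $H/2$ listed indices and numbers $r_i\ge0$ with the following properties. The set $F=\{i:x_i^*\ne\bar x_i\}$ satisfies $\sum_{i\in F}r_i=O(L)$. For every window $Q$ of level $k<\bar k$,*

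$$|\{i\in F\cap A(Q):r_i\le t\}|=O(n\ell_kt)\quad\text{for all }t\ge t_k:=\frac{\omega^{-5}}{\sqrt{n\ell_k}}.\tag{6}$$

*In particular, $|F\cap A(Q)|=O(L\sqrt{n\ell_k})$.*

*Proof.* *Step 1: Replacing $\pi$ by few points.* Cut $\pi$ along its monotone curve into $O(K)$ consecutive pieces, splitting atoms if necessary. We can arrange that piece $j$ has mass $m_j\le1/K$ and that $\theta+\lambda$ varies on it by $D_j\le1/K$. Let $(\theta_j,\lambda_j)$ be its barycenter, and put $c_j=m_j/\mu$.

Replacing piece $j$ by its barycenter changes $S(z)$ by at most $m_jD_j$. There is no change unless one of the functions (5) takes both signs on the bounding box of the piece. By monotonicity, this happens for at most one piece for each of the first two functions. For the third function, it implies that $z$ lies in

$$W_j=\{z:|q+\theta_j-\lambda_jw|\le D_j\}.$$

Round all parameters to multiples of $n^{-2}$, enlarging $D_j$ by $O(n^{-2})$ to preserve this implication. Since $\mu\ge\mu_0$, there is a constant $C_2$ with

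$$|S(z)/\mu-V(z)|\le e(z):=C_2\Big(K^{-2}+K^{-1}\sum_jD_j\mathbf 1_{W_j}(z)\Big).$$

Define $r(z)=(|v-V(z)|-e(z))^+$ and $r_i=r(z_i)$. An item on which $x^*$ disagrees with the rule $v_i<V(z_i)$ contributes at least $\mu r_i$ to $R$. By Lemma 3, the numbers $r_i$ of these items sum to $O(L)$.

*Step 2: The error $e$ is small on average over each $A(Q)$.* Let $(\theta,\lambda)$ be a corner of a level-$k$ window $Q$. Put $\ell=\ell_k$ and $s_j=|\theta_j-\theta|+|\lambda_j-\lambda|$. We claim that

$$\operatorname{vol}(A(Q)\cap W_j)=O(\ell\min\{1,D_j/s_j\}).\tag{7}$$

The bound $O(\ell)$ is clear. The first two slabs covering $A(Q)$ meet $W_j$ in volume $O(\ell D_j)$, as we see by integrating first over $p$ and over $\Delta$, respectively.

For the third slab, fix $u=q+\theta-\lambda w=O(\ell)$. Membership in $W_j$ then means

$$|u+(\theta_j-\theta)-(\lambda_j-\lambda)w|\le D_j.$$

If $|\lambda_j-\lambda|\ge s_j/4$, this confines $w$ to an interval of length $O(D_j/s_j)$. Otherwise, the intersection is empty unless $s_j=O(\ell+D_j)$. In that case, its volume is $O(\min\{\ell,D_j\})=O(\ell D_j/s_j)$. This proves (7).

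The pieces occupy non-overlapping ranges of $\theta+\lambda$. Those with $s_j\le s$ therefore have $\sum D_j=O(s+1/K)$. Summing over dyadic values of $s$ gives $\sum_jD_j\min\{1,D_j/s_j\}=O(L/K)$. Neither $V$ nor $e$ depends on $v$, so

$$U(A(Q)\cap\{r\le t\})=O\big(\ell(t+L/K^2)\big).\tag{8}$$

*Step 3: Passing from volumes to items.* The function $r$ depends on the instance, but there are only $n^{O(K)}$ candidates for it. For each candidate, there are $n^{O(1)}$ sets $W=A(Q)\cap\{r\le t\}$. Apply Lemma 1 to all unions of at most $K$ such sets with a common function $r$. The additive term is at most $C_3KL$ for some constant $C_3$.

Start with $E=\emptyset$. While some set $W$ contains more than $4\varphi nU(W)+2C_3L$ items outside $E$, add these items to $E$. After $j\le K$ steps, let $u$ be the sum of the measures of the chosen sets. Then

$$4\varphi nu+2C_3jL<|E|\le2\varphi nu+C_3KL.$$

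The process thus stops after fewer than $K/2$ steps, with $|E|\le2C_3KL\le H/2$.

List the indices in $E$ with their values in $x^*$, and let $\bar x$ be the coded vector. The set $F$ avoids $E$, and it avoids $Z_0$ by Lemma 4(a). Step 1 gives $\sum_{i\in F}r_i=O(L)$. By (8), the left side of (6) is $O(n\ell_k(t+L/K^2)+L)$. Our choice of parameters ensures $L/K^2\le t_k$ and $L\le n\ell_kt_k$, which proves (6).

Finally, $|F\cap A(Q)|=O(n\ell_kt+L/t)$, and we take $t=1/\sqrt{n\ell_k}$. ∎

The error of $\bar x$ on a window may still be as large as the random fluctuations. We reduce it by sampling, in the manner of Maurey's empirical method (Pisier 1981). A single sample serves all windows of a level.

**Lemma 6.** *On the event of Lemma 5, each level $k<\bar k$ has a coded vector $\tilde x$ with the following property. For every level-$k$ window $Q$, there is an affine function $\psi_Q$ with*

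$$\Big|G(x^*;\theta,\lambda)-\psi_Q(\theta,\lambda)-\sum_i(1-\tilde x_i)g_i(\theta,\lambda)^+\Big|\le2\tau_k\quad\text{on }Q.$$

*The coefficients of $\psi_Q$ are multiples of $n^{-2}$ of absolute value $O(n^2)$.*

*Proof.* Put $\ell=\ell_k$. For $i\in F$ with $r_i>t_k$, let $s_i$ be $\min\{1,\omega^{10}r_i\}$, rounded up to an integer power of two. Sample these items independently with probabilities $s_i$. Set $\tilde x_i=\bar x_i+(x_i^*-\bar x_i)/s_i$ for sampled items, and $\tilde x_i=\bar x_i$ otherwise.

The expected sample size is $O(\omega^{10}L)$, and $1/s_i\le\omega^{-5}\sqrt{n\ell}$. Hence $\tilde x$ is a coded vector with probability at least $1/2$.

Fix a window $Q$, a corner $b_0$, and a point $b\in Q$. Consider

$$X=\sum_{i\in A(Q)}(x_i^*-\tilde x_i)\big(g_i(b)^+-g_i(b_0)^+\big).$$

The second factors are $O(\ell)$. By (6), the items with $r_i\le t_k$ contribute $O(\tau_k/\omega)$. The other terms are independent, have mean zero, and are $O(\tau_k/\omega)$ in absolute value.

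A dyadic summation in (6) gives $\sum1/r_i=O(n\ell L)$ over these other items. Their total variance is therefore

$$O(\ell^2\omega^{-10}n\ell L)=O(\tau_k^2L/\omega^2).$$

By Bernstein's inequality, $|X|\le\tau_k/2$ except with probability $e^{-\Omega(\omega)}$. Take a union bound over all windows and over a net of mesh $n^{-4}$ in each. Since $X$ is $O(n^2)$-Lipschitz in $b$, some coded vector $\tilde x$ has $|X|\le\tau_k$ everywhere.

The terms with $i\notin A(Q)$, the terms $g_i(b_0)^+$, and $\lambda C-\Gamma\theta$ are affine on $Q$. Collect them in $\psi_Q$ and round its coefficients. ∎

## 4. A Solution Method for Arbitrary Γ

### 4.1. Few Followers Are Critical

Call every interval of level 0 *critical*. A child $J$ of a critical level-$k$ interval is *critical* if $\sup_Jh\ge\mathrm{OPT}-\tau_k$. No other interval is critical.

**Proposition 1.** *With high probability, there are $O(H)$ critical intervals for all $B,C,\Gamma$ that satisfy Assumption 2.*

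*Proof.* Fix $k<\bar k$ and a deterministic bound $P$ on the number of critical intervals of level $k$. We show that, with high probability, level $k+1$ then has at most $2(P+m)$ critical intervals. Here $m=C_4(P+H)$ for a large integer constant $C_4$. The claim follows by induction from $P=N_0$, since $\bar k=O(1)$.

*Step 1: Fluctuations that the leader leaves untouched.* Put $\ell'=\ell_{k+1}$. Let $\theta_i^-$ be the left endpoint of the level-$(k+1)$ interval containing $\Delta_i$. Call item $i$ *quiet* if

$$\kappa\le w_i\le2\kappa,\qquad v_i\ge3/4,\qquad a/4\le q_i+\theta_i^-\le a/2.$$

Quiet items lie in $Z_0$. Condition on the set of quiet items, on their values $(q_i,w_i,v_i,\theta_i^-)$, and on all data of the other items. By the counting bounds, we may assume that every level-$(k+1)$ interval contains the deviations of $\Omega(n\ell')$ quiet items.

These deviations remain independent. Each is within a factor $\varphi^2$ of uniform on the grid points of its interval, so it has variance $\Omega(\ell'^2)$.

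For a quiet item and $\lambda\le\Lambda$, we have $g_i>0$ whenever $\theta\ge\theta_i^-$. Consequently,

$$g_i(\theta,\lambda)^+=\big(q_i+\min\{\theta_i^-,\theta\}-\lambda w_i\big)^++\big(\min\{\Delta_i,\theta\}-\theta_i^-\big)^+.$$

The conditioning determines every coded vector $\tilde x$, and $\tilde x$ vanishes on the quiet items. Thus $\sum_i(1-\tilde x_i)g_i^+$ is a known function of $(\theta,\lambda)$ plus

$$\xi(\theta)=\sum_{i\text{ quiet}}\big(\min\{\Delta_i,\theta\}-\theta_i^-\big)^+.$$

*Step 2: Many critical children force many near-ties.* Suppose that there are at most $P$ critical intervals at level $k$ and more than $2(P+m)$ at level $k+1$. Taking every other critical child within each parent, we can select $P+m$ children such that no two selected siblings are adjacent. Call two consecutive selected siblings a *link*. There are at least $m$ links.

A *pattern* consists of a code, at most $P$ parents, a window and an affine function for each parent as in Lemma 6, and such a selection of children. The number of patterns is at most

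$$n^{O(P+H)}\binom{P\omega}{P+m}\le n^{O(P+H)}(e\omega)^{P+m}.$$

For a selected child $J$ whose parent has window $Q$, define

$$Y_J=\sup_{\theta\in J}\ \min_{\lambda:\,(\theta,\lambda)\in Q}\Big(\psi_Q(\theta,\lambda)+\sum_i(1-\tilde x_i)g_i(\theta,\lambda)^+\Big).$$

For the pattern given by Lemma 6 and the windows $Q_I$, we have $|Y_J-\sup_Jh|\le2\tau_k$. Criticality and Lemma 4(b) give $\mathrm{OPT}-\tau_k\le\sup_Jh\le\mathrm{OPT}+\zeta$. Every link $(J,J')$ of this pattern therefore satisfies

$$|Y_{J'}-Y_J|\le6\tau_k.\tag{9}$$

*Step 3: Near-ties are unlikely.* Fix any pattern. For a link with $J$ to the left of $J'$, let its *gap* be the interval immediately to the right of $J$. The gap lies strictly between $J$ and $J'$. Condition further on all deviations outside the gaps.

Quiet items to the left of $J$ shift $\xi$ equally on $J$ and $J'$. Quiet items to the right of $J'$ affect neither. Hence $Y_{J'}-Y_J$ is a constant plus the sum of the quiet deviations in the link's own gap. The events (9) are thus independent. By the Berry–Esseen theorem, each has probability

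$$O\Big(\frac{\tau_k}{\ell'\sqrt{n\ell'}}+\frac1{\sqrt{n\ell'}}\Big)=O(\omega^{-5/2}).$$

The probability that some pattern satisfies (9) for all its links is at most $n^{O(P+H)}\omega^{-m}$. This is at most $1/n$ if $C_4$ is large. The set of patterns does not depend on $B$, $C$, or Γ, so the conclusion holds for all of them at once. ∎

### 4.2. A Small System of Equations

Next, we give few linear equations that $x^*$ satisfies and that force $\Phi(x)\le\mathrm{OPT}$. For a level-$k$ window $Q$, let $P(Q)$ be the set of items outside $A(Q)$ with $g_i>0$ on $Q$. The *statistics* of $Q$ are the following affine functions of $x\in\{0,1\}^n$.

1. At every level, take the three coefficients of the affine function $(\theta,\lambda)\mapsto\sum_{i\in P(Q)}(1-x_i)g_i(\theta,\lambda)$ on $Q$.
2. If $k<\bar k$, take $\sum_{i\in A(Q)}|x_i-\bar x_i|$. Also take $\sum_i(1-x_i)g_i(b)^+$ for every $b$ in a fixed net of $Q$ of mesh $\omega^{-5}\ell_k$. The net has $O(\omega^{10})$ points, whose coordinates are multiples of $n^{-2}$.
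3. If $k=\bar k$, take $x_i$ for every $i\in A(Q)$.

Each window has $O(\omega^{12})$ statistics, and each statistic takes $n^{O(1)}$ values.

**Proposition 2.** *Let $\bar x$ be as in Lemma 5. If $x\in\{0,1\}^n$ agrees with $x^*$ in all statistics of $Q_I$ for every critical interval $I$, then $\Phi(x)\le\mathrm{OPT}$.*

*Proof.* Fix $\theta\in[0,\delta]$, and put $\lambda=\lambda(\theta)$.

First suppose that $\theta$ lies in a non-critical child of a critical level-$k$ interval $I$. By the first group of statistics,

$$G(x;\cdot)-G(x^*;\cdot)=\sum_{i\in A(Q_I)}(x_i^*-x_i)g_i^+\quad\text{on }Q_I.$$

By the second group and Lemma 5, this sum has $O(L\sqrt{n\ell_k})$ non-zero terms and vanishes on the net. Its absolute value is therefore $O(L\tau_k/\omega)\le\tau_k$. Hence $\Phi^\theta(x)\le h(\theta)+\tau_k<\mathrm{OPT}$.

Otherwise, $\theta$ lies in a critical interval $I$ of the last level. Then $G(x;\theta,\lambda)=h(\theta)$. Suppose that some response $y$ of follower $\theta$ to $x$ has value greater than $\Phi^\theta(x^*)$. This value equals

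$$G(x;\theta,\lambda)-\lambda(C-w^\top y)-\sum_i\big((1-x_i)g_i^+-y_ig_i\big),$$

and all subtracted terms are non-negative. By Lemma 4(b), they sum to less than $\zeta<\ell_{\bar k}$.

Outside $A(Q_I)$, the response $y$ must therefore pack exactly the items of $P(Q_I)$ with $x_i=0$. Replace these by the items of $P(Q_I)$ with $x_i^*=0$. The first group of statistics shows that weight and profit are unchanged. The third group shows that the result is a feasible response to $x^*$. This contradicts the definition of $\Phi^\theta(x^*)$. ∎

**Algorithm 1** (Enumeration of statistics)

1. Set the incumbent to $x=0$.
2. **For** every binary coded vector $\bar x$ and every list of $O(H)$ windows with $O(H\omega^{12})$ statistics in total, do Steps 3 and 4.
3. By dynamic programming over the items, find for every attainable vector of statistics a binary $x$ that attains it with minimum $v^\top x$.
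4. For each such $x$ with $v^\top x\le B$, compute $\Phi(x)$ and update the incumbent.
5. Return the incumbent.

*Proof of Theorem 1.* Step 2 has $n^{O(H)}$ iterations. The dynamic program has $n^{O(H\omega^{12})}$ states. Each value $\Phi(x)$ is computed in polynomial time from (2), because all weights are multiples of $1/M$. The total runtime is

$$\exp\big(O(N_0\omega^{23}L)\big)=O\big(\exp(n^{1/5+\varepsilon})\big).$$

By Proposition 1, with high probability one iteration uses the vector $\bar x$ of Lemma 5 and the windows of all critical intervals. Consider the solution $x$ stored there for the statistics of $x^*$. It satisfies $v^\top x\le v^\top x^*\le B$, and it is optimal by Proposition 2. ∎

## 5. Problems with a Small Uncertainty Budget

For small Γ, we show that one follower suffices to locate $x^*$. We then count solutions of small reduced cost, as in Dey et al. (2021) and Borst et al. (2020).

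*Proof of Theorem 2.* Let $\theta^*$ maximize $h$ on $[0,\delta]$, and put $\lambda=\lambda(\theta^*)$ and $g_i^*=g_i(\theta^*,\lambda)$. Let $y^*$ solve the continuous relaxation of follower $\theta^*$ for $x^*$. Then $\theta^*$ also maximizes the concave function $\psi(\theta)=-\Gamma\theta+d(\theta)^\top y^*$. Hence

$$\sum_{\Delta_i>\theta^*}y_i^*\le\Gamma,\qquad\text{and}\qquad\sum_{\Delta_i\ge\theta^*}y_i^*\ge\Gamma\ \text{ if }\theta^*>0.\tag{10}$$

Consider the items of $Z_0$ with $p_i\ge a/2$. For some constant $c_1>0$, every subinterval of $[0,\delta]$ of length $t$ contains at least $2c_1nt-O(L)$ of their deviations. Those with $\Delta_i\le\theta^*+a/4$ have $g_i^*\ge a/8$ and thus $y_i^*=1$.

Let $\sigma\le a/4$ be a small positive constant, and put $\gamma_0=c_1\sigma^2/16$. Hidden constants below do not depend on $\sigma$. The first part of (10) gives $\theta^*\ge\delta-\sigma/2$. For $\theta\in[\delta-\sigma,\delta]$ and $t=|\theta-\theta^*|$, integrating $\psi'$ and using (10) gives

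$$\psi(\theta)-\psi(\theta^*)\le-c_1nt^2+O(Lt).$$

For a binary $x$, let $N(x)$ count the items with $x_i\ne x_i^*$, $g_i^*>0$, and $\Delta_i\ge\delta-\sigma$. Compare $G(x;\theta,\lambda)-G(x;\theta^*,\lambda)$ with $\psi(\theta)-\psi(\theta^*)$ item by item. The two contributions differ by at most $t$. They agree unless the item is counted by $N(x)$ or has $|g_i^*|\le t$ and $\Delta_i\ge\delta-\sigma$. There are $O(\sigma nt+L)$ items of the latter kind. For small $\sigma$, it follows that

$$G(x;\theta,\lambda)-G(x;\theta^*,\lambda)\le O\big((N(x)+L)^2/n\big)-c_1nt^2/4.$$

At $\theta=\delta-\sigma$, the subtracted term is at least Γ. Decreasing $\theta$ further raises $G$ by at most Γ. Therefore

$$\Phi(x)\le G(x;\theta^*,\lambda)+O\big((N(x)+L)^2/n\big).\tag{11}$$

Now maximize $\sum_i(g_i^*)^+x_i$ subject to $v^\top x\le B$ and $x\in[0,1]^n$. Let $\nu\le n/B\le\Lambda$ be an optimal budget multiplier. Put

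$$b_i=(g_i^*)^+-\nu v_i,\qquad \operatorname{rc}(x)=\sum_i\big(b_i^+(1-x_i)+(-b_i)^+x_i\big).$$

Up to a constant, $G(x;\theta^*,\lambda)$ equals $\operatorname{rc}(x)+\nu(B-v^\top x)$. The rounding in the proof of Lemma 4(b), now with Lemma 2(b), gives a feasible binary $x'$ for which this expression is $O(L^2/n)$.

Let $D=\operatorname{rc}(x^*)+\operatorname{rc}(x')$. From $h(\theta^*)-\zeta\le\mathrm{OPT}\le\Phi(x')$ and (11), we get $D=O((N(x')+L)^2/n)$. On the other hand, splitting the items at $|b_i|=t$ gives

$$N(x')\le D/t+O(\sigma nt+L)\quad\text{for all }t>0.$$

Thus $N(x')^2=O(\sigma nD+L^2)$. For small $\sigma$, the two estimates imply $D=O(L^2/n)$.

Some available item has $g_i^*\ge a/8$, and its value $b_i$ is at most $D$. Hence $\nu\ge a/16$. An item with $|b_i|\le t$ has $|g_i^*-\nu v_i|\le t$ or $v_i\le t/\nu$, so there are $O(nt+L)$ such items. With $s=n/L$, this gives $\sum_ie^{-s|b_i|}=O(L)$. The number of binary $x$ with $\operatorname{rc}(x)=O(L^2/n)$ is therefore at most

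$$e^{O(sL^2/n)}\prod_i\big(1+e^{-s|b_i|}\big)=n^{O(1)}.$$

The algorithm tries all $(\theta^*,\lambda,\nu)$ on a grid of mesh $n^{-2}$. Rounding to this grid changes $\operatorname{rc}$ by $O(1/n)$. For each grid point, it lists the vectors with $\operatorname{rc}(x)=O(L^2/n)$ by depth-first search and stops at the polynomial bound above. It returns the best feasible vector among these and $x=0$. One of the lists contains $x^*$. ∎

## 6. A Lower Bound on the Number of Followers

We construct a distribution for which, in expectation, the leader levels a whole interval of followers. No short list of followers approximates this interval well.

*Proof of Theorem 3.* Since $C=n$, the capacity is redundant. With $u(z,\theta)=g(z;\theta,0)^+$, we have

$$\Phi^\theta(x)=-\Gamma\theta+\sum_i(1-x_i)u(z_i,\theta).$$

For a probability measure $\pi$ on $[0,1]$, let $S_\pi(z)=\int u(z,\theta)\,d\pi\in[0,1]$.

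*Step 1: The distribution.* Let $\pi^*$ be uniform on $[0,1/2]$, and put $S^*=S_{\pi^*}$. Define $k(\Delta)=e^{-\Delta}$ for $\Delta\le1/2$, and $k(\Delta)=2e^{-1/2}$ otherwise. Draw the items from the density

$$f(z)=\frac{c_f\,k(\Delta)}{1-S^*(z)/2}\quad\text{on }[0,1]^4,$$

where $c_f$ is a normalizing constant, and round them to the nearest point of $Z$. Since $f$ is bounded above and away from zero, Assumption 1 holds. Under $f$, the coordinate $v$ is uniform and independent of the others.

Let $x^\circ(z)$ be the indicator of $2v<S^*(z)$, and put $\beta=\mathbb E[vx^\circ]$. The items with $x^\circ=0$ have density $c_fk(\Delta)$ in $(p,\Delta)$. Hence

$$\frac{d}{d\theta}\mathbb E[(1-x^\circ)u(z,\theta)]=c_f\int_\theta^1(1-\Delta+\theta)k(\Delta)\,d\Delta.$$

The derivative of the right side is $c_f(\int_\theta^1k-k(\theta))$. It is zero for $\theta<1/2$ and negative for $\theta>1/2$. Let $\gamma\in(0,1)$ be the constant value of the right side on $[0,1/2]$. Then

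$$\mathbb E[(1-x^\circ)u(z,\theta)]-\gamma\theta\le h_0:=\mathbb E[(1-x^\circ)q^+],\tag{12}$$

with equality on $[0,1/2]$, and $h_0>0$.

*Step 2: Duality.* For $\mu\ge0$, define

$$\chi_{\pi,\mu}(z)=\min\{\mu v,S_\pi(z)\}-\gamma\!\int\!\theta\,d\pi-\mu\beta,\qquad D(\pi,\mu)=\sum_i\chi_{\pi,\mu}(z_i),$$

evaluated at the unrounded items. For bounded $\mu$, this is the Lagrangian dual function of the leader's problem up to $O(1)$. In particular, $\mathrm{OPT}\ge D(\pi^*,2)-O(1)$. Since $\mathbb E\chi_{\pi^*,2}=h_0$, Assumption 2 holds with high probability for $\alpha=h_0/2$.

Let $|T|=m$, and consider the continuous relaxation of the leader's problem with the followers in $T$. It has an optimal dual solution $(\pi',\mu')$ with $\pi'$ supported on $T$. Comparison with $\mu'=0$ gives $\mu'\le1/\beta$. An optimal vertex has at most $m+1$ fractional entries. Rounding them down shows that the integer optimum $\mathrm{OPT}_T$ for these followers is at most $D(\pi',\mu')+O(m)$.

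Put $\pi=(\pi^*+\pi')/2$ and $\mu=(2+\mu')/2\ge1$. By concavity of $D$,

$$\mathrm{OPT}_T-\mathrm{OPT}\le2\big(D(\pi,\mu)-D(\pi^*,2)\big)+O(m).\tag{13}$$

*Step 3: The loss in expectation.* Let $s^2=\mathbb E(S_\pi/\mu-S^*/2)^2$. The number $\min\{\mu v,S_\pi\}$ falls short of $x^\circ\mu v+(1-x^\circ)S_\pi$ by $|S_\pi-\mu v|$ if $v$ lies between $S_\pi/\mu$ and $S^*/2$. Otherwise, the two agree. Both thresholds lie in $[0,1]$. Integration over $v$ and (12) give

$$\mathbb E[\chi_{\pi,\mu}-\chi_{\pi^*,2}]\le-\mu s^2/2\le-s^2/2.$$

On the square $p\ge1/2\ge\Delta$, we have

$$S^*=p-\Delta^2,\qquad S_\pi=p-\tfrac12\Delta^2-\tfrac12\int(\Delta-\theta)^+\,d\pi'.$$

There, $S_\pi/\mu-S^*/2$ is $(1/\mu-1/2)p$ plus a function of $\Delta$. Integration over $p$ gives $|\mu-2|=O(s)$, and consequently $\mathbb E(S_\pi-S^*)^2=O(s^2)$. The variable $\chi_{\pi,\mu}-\chi_{\pi^*,2}$ is therefore bounded and has variance $O(s^2)$.

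On the same square, $2(S_\pi-S^*)$ is $\Delta^2$ minus a piecewise affine function with at most $m+1$ pieces. On an interval of length $t$, the squared $L^2$-distance of $\Delta^2$ from the affine functions is $t^5/180$. Summing over the pieces and using convexity gives $s^2=\Omega(m^{-4})$.

*Step 4: Uniformity over $T$.* Bernstein's inequality gives

$$D(\pi,\mu)-D(\pi^*,2)\le-ns^2/4+X$$

except with probability $e^{-\Omega(X)}$. Round $\mu'$ and the atoms and masses of $\pi'$ to multiples of $n^{-2}$, keeping total mass one. This changes $D$ by $O(1)$ and leaves $n^{O(m)}$ possibilities. A union bound with $X=O(mL)$ covers all of them, for all $m\le n$, with high probability. By (13),

$$\mathrm{OPT}-\mathrm{OPT}_T\ge\Omega(n/m^4)-O(mL).$$

The first term dominates if $m\le c(n/L)^{1/5}$ and $c$ is small. ∎

## 7. Conclusion

Under Assumptions 1 and 2, Γ-robust knapsack interdiction can be solved with high probability in time $\exp(n^{1/5+\varepsilon})$ for every Γ. Random fluctuations leave at most about $n^{1/5}$ critical groups of followers. Theorem 3 shows that this many followers can be indispensable. Three questions remain open.

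1. Does Theorem 1 hold for proportional deviations $\Delta_i=\delta p_i$? Our proof uses unattractive items of every deviation size, and that model does not provide them.
2. Is superpolynomial time necessary for the instances of Theorem 3, either for branch-and-cut or under a standard average-case hypothesis?
3. What is the exponent for several follower constraints or for uncertain weights? Lemmas 3 and 5 use that a single capacity price is monotone in $\theta$.

## Appendix A. Omitted Proofs

*Proof of Lemma 1.* A sum $X$ of independent indicators satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. The events $X>2\mathbb EX+t$ and $X<\mathbb EX/2-t$ thus each have probability at most $e^{-t}$. Take $X=\#W$ and $t=\ln(n|\mathcal W|)$, and apply a union bound. ∎

*Proof of Lemma 2.* We use the following result of Lueker (1998). There is $c>0$ such that, for all large $m$ and for $m$ independent uniform variables on $[-1,1]$, with probability at least $1-e^{-cm}$ every number in $[-1/2,1/2]$ is within $e^{-cm}$ of a subset sum.

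For (a), round $(\theta,\lambda)$ down to multiples of $n^{-2}$. This changes each $g_i$ by less than $\rho/3$. At the rounded point, consider

$$W^\pm=\{z\in Z:\ \Delta\le a/4,\ \kappa\le w\le2\kappa,\ v\ge3/4,\ \rho/3\le\pm g\le2\rho/3\}.$$

For these values of $\Delta$ and $w$, we have $\rho\le\lambda w+(\Delta-\theta)^+\le a/2$. Hence $W^\pm\subseteq Z_0$, and each admissible triple $(\Delta,w,v)$ allows $\Omega(\rho M)$ values of $p$ in each set.

The distribution of every item is therefore a mixture containing two components of weight $\Omega(\rho)$, supported on $W^+$ and $W^-$. Under each of them, $w$ is uniform on the grid points of $[\kappa,2\kappa]$. Except with probability $n^{-\Omega(C_0)}$, each component produces $\Omega(C_0L)$ items.

Pair items from the two components. Up to errors of $O(1/M)$, their weight differences are independent and triangular on $[-\kappa,\kappa]$. This distribution contains the uniform distribution on $[-\kappa/2,\kappa/2]$ as a component of weight $1/2$. Keep the pairs from this component, and divide them into $\lceil4/\kappa\rceil$ groups of size $\Omega(C_0L)$.

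By Lueker's result, each group approximates every target in $[-\kappa/4,\kappa/4]$ within $n^{-2}$ if $C_0$ is large. Adding the groups approximates every $t\in[-1,1]$ within $1/n$. The total failure probability is $n^{-\Omega(C_0)}$, so a union bound over the rounded points proves (a).

For (b), also round $\nu$. Replace $g$ by $g-\nu v$ and the condition $v\ge3/4$ by $\kappa\le v\le2\kappa$. Then $\rho\le\lambda w+\nu v+(\Delta-\theta)^+\le a/2$, and the same argument applies to the differences of the weights $v_i$. ∎
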